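\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Characterization of Cliques by\\
Symmetric Rank-One Nonnegative Matrix Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The search for large cliques in a graph can be cast as the approximation of a
penalized adjacency matrix by a symmetric nonnegative matrix of rank one.
Belachew and Gillis proved that, if the penalty $d$ is at least the number of
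vertices, the local (resp.\ global) minima of this problem are exactly the
indicator vectors of the maximal (resp.\ maximum) cliques. We give a short,
self-contained proof. It tests the optimality conditions against one vector, the
indicator of a clique that is maximal within the support, and needs no spectral
theory and no norm estimates. The same proof works whenever $d>\omega(G)-1$,
where $\omega(G)$ is the clique number, and this threshold cannot be lowered in
general. We also prove directly, and in a stronger form, that for large $d$ all
stationary points are close to cliques.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple undirected graph with $V=\{1,\dots,n\}$ and $n\ge1$. A
\emph{clique} is a set of pairwise adjacent vertices. It is \emph{maximal} if no
vertex can be added to it, and \emph{maximum} if it has the largest possible
size, the \emph{clique number} $\omega(G)$. The maximum clique problem (MCP)
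asks for a clique of that size.

One way to attack this $\mathcal{NP}$-hard problem is to make it continuous.
Motzkin and Straus~\cite{MS} expressed $\omega(G)$ through a quadratic program
over the simplex, and Bomze~\cite{Bomze} regularized that program so that its
local optima match the maximal cliques; see also~\cite{HR}. This paper concerns
a formulation due to Belachew and Gillis~\cite{BG}, which has since been used
for data association in robotics~\cite{CLIPPER} and to prove the strong
$\mathcal{NP}$-hardness of rank-two nonnegative matrix
factorization~\cite{Vandaele}.

\subsection{Belachew-Gillis Formulation}

Given a penalty $d\ge0$, let $M_d=(m_{ij})$ be the symmetric $n$-by-$n$ matrix
with
\[
m_{ij}=\begin{cases}
\ \ 1 & \text{if $i=j$ or $i$ and $j$ are adjacent},\\
-d & \text{otherwise},
\end{cases}
\]
and consider the problem
\begin{equation}\label{eq:R1}
\min_{\bu\in\R^n_+}\ F(\bu)=\|M_d-\bu\bu^\top\|_F^2. \tag{R1}
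\end{equation}
The main result of~\cite{BG} reads as follows.

\begin{theorem}[{Belachew and Gillis~\cite[Th.~3 and~4]{BG}}]\label{th:BG}
Suppose that $G$ has an edge and that $d\ge n$. Then the nonzero local (resp.\
global) minima of \eqref{eq:R1} are exactly the indicator vectors of the maximal
(resp.\ maximum) cliques of $G$.
\end{theorem}

To show that local minima are cliques, the original proof passes to an
unconstrained problem on the support, shows by way of an eigenvalue problem that
its local minima are global, and excludes positive global minima by constructing
a better vector with entries of both signs~\cite[Lemmas~1--3]{BG}. For the
converse, it splits $M_d$ into four blocks and estimates the effect of a
perturbation on each of them~\cite[App.~A]{BG}.

\subsection{Contribution and Outline of the Paper}

We derive both directions of Theorem~\ref{th:BG} from one observation: if
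$\one_K$ is the indicator vector of a maximal clique $K$, then $M_d\one_K$
equals $|K|$ on $K$ and is negative elsewhere. The new step is to apply it to a
clique $K$ that is maximal \emph{within the support} of a local minimum $\bu$.
Tested against $\one_K$, the second-order condition gives $\|\bu\|_2^2\ge|K|$,
and the first-order condition then forces $\bu$ to vanish outside $K$.

In Section~\ref{sec:main}, we prove that
\begin{itemize}
\item the conclusion of Theorem~\ref{th:BG} holds for every graph and every
$d>\omega(G)-1$ (Theorems~\ref{th:local} and~\ref{th:global}), which covers
$d\ge n$ because $\omega(G)\le n$;
\item this threshold is best possible for each value of the clique number
(Remark~\ref{rem:sharp}); and
\item the results of~\cite{BG} that relate stationary points to cliques hold
under weaker hypotheses (Theorems~\ref{th:binary} and~\ref{th:near}).
\end{itemize}
The proofs use only elementary calculus and invoke no result from the
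literature.

\section{Continuous Characterization of the MCP}\label{sec:main}

We first place the argument among earlier ones and fix the notation. The proof
of Theorem~\ref{th:BG} consists of Lemma~\ref{lem:sign} and
Theorems~\ref{th:local} and~\ref{th:global}.

\subsection{Link with Earlier Results on Cliques and Bicliques}

The proof in~\cite{BG}, which is the only earlier proof of Theorem~\ref{th:BG}
that we know, is modeled on the work of Gillis and Glineur~\cite{GG} on
bicliques. We reuse, and prove again, two one-line computations from~\cite{BG}.
The sign pattern in Lemma~\ref{lem:sign} occurs for $d\ge n$ in the proof
of~\cite[Th.~5]{BG}, where it serves to check stationarity, and
inequality~\eqref{eq:small} is~\cite[Lemma~4]{BG}.

The closest recent work is that of Emine and Ghaddar~\cite{EG}, who showed that
in the biclique problem the penalty need only reach the optimal value. They
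apply the second-order condition to a transfer of weight between two
incompatible vertices, as is customary for Motzkin-Straus programs~\cite{HR},
and combine it with the Cauchy-Schwarz inequality and a continuity argument in
the penalty. At their threshold, a maximal biclique need not be a local
optimum~\cite[Rem.~3.6]{EG}. Like them, we make the test direction orthogonal to
the current point. However, we test with a whole clique instead of a pair of
vertices, so no bound on the optimal value has to be established first.

Two further ingredients are classical. Pairing a positive eigenvector with a
nonnegative test vector, as in~\eqref{eq:first}, is familiar from
Perron-Frobenius theory. Our proof that maximal cliques are local minima is the
usual strict complementarity argument, written out in full; see, e.g.,
\cite[Th.~3.1]{MEW} for its use over the simplex.

\subsection{Definitions and Notations}

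We write $\one_K\in\{0,1\}^n$ for the indicator vector of $K\subseteq V$. The
\emph{support} of a vector is the set of indices of its nonzero entries.
Expanding the square gives
\begin{equation}\label{eq:F}
F(\bu)=\|M_d\|_F^2-2\,\bu^\top M_d\bu+\|\bu\|_2^4,
\end{equation}
and therefore
\begin{equation}\label{eq:der}
\nabla F(\bu)=4P\bu,\qquad \nabla^2F(\bu)=4P+8\,\bu\bu^\top,
\qquad\text{where } P=\|\bu\|_2^2\,I_n-M_d .
\end{equation}
A vector $\bu\ge0$ with support $S$ is a \emph{stationary point} of
\eqref{eq:R1} if
\begin{equation}\label{eq:kkt}
(P\bu)_j=0\ \text{ for } j\in S
\qquad\text{and}\qquad
(M_d\bu)_j\le0\ \text{ for } j\notin S .
\end{equation}
Every local minimum $\bu$ is stationary. It also satisfies
$\bh^\top\nabla^2F(\bu)\bh\ge0$ for every $\bh$ that vanishes outside $S$, since
$\bu+t\bh$ is then feasible for small $t$ of either sign.

\subsection{Key Lemma}

The hypothesis on $d$ enters the main proof only through the following lemma.

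\begin{lemma}\label{lem:sign}
Let $d>\omega(G)-1$, let $K$ be a clique and let $j\in V$. If $K\cup\{j\}$ is a
clique, in particular if $j\in K$, then $(M_d\one_K)_j=|K|$. Otherwise,
$(M_d\one_K)_j<0$.
\end{lemma}

\begin{proof}
We have $(M_d\one_K)_j=\sum_{i\in K}m_{ji}$. In the first case every term is
$1$. In the second case some term is $-d$, so the sum is at most $|K|-1-d<0$.
\end{proof}

\subsection{Local and Global Minima of (R1)}

\begin{theorem}\label{th:local}
Let $d>\omega(G)-1$. The local minima of \eqref{eq:R1} are exactly the vectors
$\one_K$ with $K$ a maximal clique of $G$.
\end{theorem}

\begin{proof}
\emph{Local minima are maximal cliques.} Let $\bu$ be a local minimum with
support $S$, put $q=\|\bu\|_2^2$, and let $P=qI_n-M_d$. The set $S$ is nonempty,
because $F(t\one_{\{1\}})-F(0)=t^4-2t^2<0$ for $0<t\le1$. Choose a clique $K$
that is maximal among the cliques contained in $S$, and put $k=|K|\ge1$. Since
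$P\bu$ vanishes on $S$,
\[
\bu^\top P\bu=\bu^\top P\one_K=0 .
\]
Choose $\alpha\in\R$ so that $\bh=\one_K-\alpha\bu$ is orthogonal to $\bu$. As
$\bh$ vanishes outside $S$,
\begin{equation}\label{eq:second}
0\le\tfrac14\,\bh^\top\nabla^2F(\bu)\bh=\bh^\top P\bh=\one_K^\top P\one_K=k(q-k).
\end{equation}
Now write out $\bu^\top P\one_K$:
\begin{equation}\label{eq:first}
0=\sum_{j\in K}u_j\,(q-k)+\sum_{j\in S\setminus K}u_j\,(-M_d\one_K)_j .
\end{equation}
The terms of the first sum are nonnegative by~\eqref{eq:second}. Those of the
second are positive by Lemma~\ref{lem:sign} and the choice of $K$. Hence $S=K$
and $q=k$.

For $j\in K$, condition~\eqref{eq:kkt} now reads $ku_j=\sum_{i\in K}u_i$. Thus
$\bu$ is constant on $K$, and $q=k$ gives $\bu=\one_K$. For $j\notin K$, it
reads $(M_d\one_K)_j\le0$, so $K\cup\{j\}$ is not a clique by
Lemma~\ref{lem:sign}. Therefore $K$ is maximal in $G$.

\smallskip
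\emph{Maximal cliques are local minima.} Let $K$ be a maximal clique. By
Lemma~\ref{lem:sign}, $\partial_jF(\one_K)=-4(M_d\one_K)_j>0$ for all
$j\notin K$, and by continuity these partial derivatives are positive on a
Euclidean ball centered at $\one_K$. Take $\bv\ge0$ in this ball, and lower its
entries outside $K$ to zero to obtain a vector $\bw$. The segment from $\bv$ to
$\bw$ stays in the ball, so $F$ does not increase along it. Both $\bw\bw^\top$
and $\one_K\one_K^\top$ vanish outside the block $K\times K$, and all entries of
$M_d$ in this block equal $1$. Consequently,
\[
F(\bv)\ge F(\bw)=F(\one_K)+\sum_{i,j\in K}(1-w_iw_j)^2\ge F(\one_K).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:global}
Let $d>\omega(G)-1$. The global minima of \eqref{eq:R1} are exactly the vectors
$\one_K$ with $K$ a maximum clique of $G$.
\end{theorem}

\begin{proof}
By~\eqref{eq:F}, $F(\bu)\to\infty$ as $\|\bu\|_2\to\infty$, so the minimum is
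attained. The global minima are thus the local minima of least value. Apply
Theorem~\ref{th:local}, noting that $F(\one_K)=\|M_d\|_F^2-|K|^2$ for every
clique $K$.
\end{proof}

This completes the proof of Theorem~\ref{th:BG}. The optimal values
in~\cite[Cor.~1]{BG} follow at once.

\begin{corollary}\label{cor:value}
Let $d>\omega(G)-1$. The optimal value of \eqref{eq:R1} equals
$\|M_d\|_F^2-\omega(G)^2$, and
\[
\max\{\bv^\top M_d\bv:\ \bv\ge0,\ \|\bv\|_2\le1\}=\omega(G).
\]
\end{corollary}

\begin{proof}
The first claim was just shown. If $\bv$ is feasible and
$\mu=\bv^\top M_d\bv>0$, then \eqref{eq:F} gives
$F(\sqrt{\mu}\,\bv)\le\|M_d\|_F^2-\mu^2$, so $\mu\le\omega(G)$. Equality holds
for $\bv=\one_K/\sqrt{|K|}$ with $K$ a maximum clique.
\end{proof}

\begin{remark}
Let $A$ be the adjacency matrix of $G$ and $\omega=\omega(G)$.
Corollary~\ref{cor:value} gives $\bv^\top M_d\bv\le\omega\|\bv\|_2^2$ for all
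$\bv\ge0$. As $d$ decreases to $\omega-1$, this becomes
$\bv^\top A\bv\le(1-1/\omega)\|\bv\|_1^2$, the inequality of Motzkin and
Straus~\cite{MS}. Conversely, their inequality yields the optimal values in
Corollary~\ref{cor:value}, because the entries of $M_d$ are nonincreasing
in~$d$.
\end{remark}

\begin{remark}\label{rem:sharp}
The threshold is best possible for each clique number $k\ge1$. Let $G$ be the
complete graph on $k+1$ vertices with one edge removed. It has two maximal
cliques $K$ and $K'$, both of size $k$. If $d<k-1$, the entry of $M_d\one_K$
outside $K$ is $k-1-d>0$, so $\one_K$ is not even stationary. If $d=k-1$, then
$M_d\one_K=k\one_K$ and $M_d\one_{K'}=k\one_{K'}$. Scale $\one_K+\one_{K'}$ to a
vector $\bu\ge0$ with $\|\bu\|_2^2=k$. It has $k+1$ positive entries, so it is
not binary, yet $F(\bu)=F(\one_K)$ by~\eqref{eq:F}. In both cases the conclusion
of Theorem~\ref{th:global} fails, and so does that of Theorem~\ref{th:local},
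which implies it.
\end{remark}

\subsection{Stationary Points and Cliques}

We turn to the stationary points. The first statement extends~\cite[Th.~5]{BG}.

\begin{theorem}\label{th:binary}
Let $d>\omega(G)-1$ and let $K$ be a nonempty clique. Then $\one_K$ is a
stationary point of \eqref{eq:R1} if and only if $K$ is maximal.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sign}, $\one_K$ always satisfies the first condition
in~\eqref{eq:kkt}, and it satisfies the second exactly when no vertex can be
added to $K$.
\end{proof}

In~\cite{BG}, the closeness of arbitrary stationary points to cliques is deduced
from a theorem of~\cite{GG} on bicliques. It can be read off
from~\eqref{eq:kkt}, together with a description of the clique.

\begin{theorem}\label{th:near}
Let $d\ge2n-1$ and let $\bu\ne0$ be a stationary point of \eqref{eq:R1} with
support $S$. Let $C$ be the set of vertices of $S$ that are adjacent to all
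other vertices of $S$. Then $C$ is a nonempty clique and
\[
\|\bu-\one_C\|_\infty<\frac{n}{d+1}.
\]
\end{theorem}

\begin{proof}
By its definition, $C$ is a clique. Put $q=\|\bu\|_2^2$, $s=\|\bu\|_1$ and
$\epsilon=n/(d+1)\le\frac12$. By~\eqref{eq:kkt}, the bound $m_{ij}\le1$ and the
Cauchy-Schwarz inequality, $q^2=\bu^\top M_d\bu\le s^2\le nq$. Hence
$q\le s\le n$.

If $j\in S\setminus C$, then $m_{ij}=-d$ for some $i\in S$, and
\begin{equation}\label{eq:small}
0<qu_i=(M_d\bu)_i\le s-(d+1)u_j .
\end{equation}
So $0\le u_j<s/(d+1)\le\epsilon$ for all $j\notin C$, and these entries sum to
less than $\epsilon s$.

If $j\in C$, then $qu_j=(M_d\bu)_j=s$, so $u_j$ equals $c=s/q\ge1$. The previous
paragraph gives $|C|\,c>(1-\epsilon)s$. In particular $C\neq\emptyset$, and
\[
s=cq\ge|C|\,c^3>c^2(1-\epsilon)s .
\]
As $\epsilon\le\frac12$, we obtain $c^2<1/(1-\epsilon)\le1+2\epsilon$, and
therefore $1\le c<1+\epsilon$.
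\end{proof}

\begin{corollary}[{cf.\ \cite[Th.~7 and Cor.~3]{BG}}]\label{cor:round}
Let $B=A+I_n$, where $A$ is the adjacency matrix of $G$. In the setting of
Theorem~\ref{th:near},
\[
\|\bu-\one_C\|_2<\frac{n\|B\|_F}{d+1}
\qquad\text{and}\qquad
C=\{j:\ u_j>\tfrac12\}.
\]
\end{corollary}

\begin{proof}
Use $\|\cdot\|_2\le\sqrt n\,\|\cdot\|_\infty$ and $\sqrt n\le\|B\|_F$ for the
first claim, and $n/(d+1)\le\frac12$ for the second.
\end{proof}

Thus $d\ge2n-1$ suffices for stationary points to round to cliques, whereas
\cite{BG} assumes $d\ge2n\|B\|_F$, a quantity that is at least $2n^{3/2}$.

\section{Conclusion}

We proved the Belachew-Gillis characterization of maximal and maximum cliques by
comparing a local minimum with a clique that is maximal within its support.
Relations~\eqref{eq:second} and~\eqref{eq:first} replace the analysis of the
unconstrained problem, and the signs of the partial derivatives replace the
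blockwise perturbation estimates. Since the number of vertices plays no role in
this argument, it gives the sharp condition $d>\omega(G)-1$ at no extra cost
(Theorems~\ref{th:local} and~\ref{th:global}). For $d\ge2n-1$, the first-order
conditions alone place every entry of a nonzero stationary point within
$n/(d+1)$ of the indicator vector of an explicit clique
(Theorem~\ref{th:near}).

\end{document}
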